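# Approximate Replicability in Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) algorithm is *approximately replicable* if two executions, sharing neither data nor randomness, return policies that are close at every state. Karbasi et al. (2023) introduced this property and achieved it with a generative model. We determine its leading-order cost when the learner must explore.

For episodic MDPs with $S$ states per step, $A$ actions and horizon $H$, we give a polynomial-time algorithm that finds an $\varepsilon$-optimal policy in
$$\widetilde O\left(\frac{SAH^3}{\varepsilon^2\rho^2}+\frac{SAH^8}{\varepsilon\rho^2}\right)$$
episodes. With high probability, two independent executions agree on every action probability at every state up to a factor $e^{\rho}$. We then show that $\Omega(SAH^3/(\varepsilon^2\rho^2))$ episodes are necessary, even for agreement in total variation, and that a generative model does not reduce the number of transitions required. The bounds match up to logarithmic factors for all $S,A$ once $\varepsilon\le H^{-5}$. In the same regime we obtain tight rates for every Rényi divergence of order at least one and for the law of an entire episode.

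## 1 Introduction

If two laboratories train an agent in the same unknown environment without coordinating, how much experience do they need for their agents to behave alike? Accuracy alone does not ensure this, since an MDP can have many different near-optimal policies.

Exact replicability (Impagliazzo et al., 2022) asks for identical outputs. It relies on a shared random seed, and in RL its cost is quadratic in the number of states (Hopkins et al., 2025b). Karbasi et al. (2023) proposed approximate replicability to avoid both drawbacks. They estimate the optimal $Q$-function uniformly and apply a soft-max. For a discounted MDP with $N$ state-action pairs, this takes $\widetilde O(N/((1-\gamma)^5\varepsilon^2\rho^2))$ calls to a generative model, which is two horizon factors more than ordinary learning. They give no lower bound for this notion and leave online RL open.

Their method does not carry over, because an online learner cannot estimate the $Q$-function at states it rarely reaches. Two executions must nevertheless agree at those states, including states that only one of them has seen.

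We show that neither exploration nor the horizon adds to the leading-order cost. Ordinary online RL takes $\widetilde\Theta(SAH^3/\varepsilon^2)$ episodes, and approximate replicability multiplies this by $\widetilde\Theta(\rho^{-2})$.

First, we prove a composition theorem (Theorem 3.2). It concerns procedures that read independent blocks of data through noisy estimates. For such a procedure, the probability of any fixed, non-negligible event barely depends on the data, however many adaptive estimates are made.

Next, we give the algorithm (Theorem 4.1). It explores to find how much noise each state-action pair can tolerate, and it collects a single dataset. It then runs a noisy planner many times on that dataset and merges the plans according to how often they visit each pair.

Finally, we prove the lower bound (Theorem 5.1). A volume argument yields an MDP in which the output is sensitive to many transition probabilities at once.

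**Table 1.** Episode complexity with constant success probability. Our rows hold for $\varepsilon\le H^{-5}$.

| Requirement | Shared seed | Episodes | Reference |
|---|---|---|---|
| None | No | $\widetilde\Theta(SAH^3/\varepsilon^2)$ | Domingues et al. (2021); Zhang et al. (2024) |
| Identical policies | Yes | $\widetilde O(S^2A\,\mathrm{poly}(H)/(\varepsilon^2\rho^2))$ | Hopkins et al. (2025b) |
| TV or $D_\infty$ at every state | No | $\widetilde\Theta(SAH^3/(\varepsilon^2\rho^2))$ | Theorems 4.1, 5.1 |
| $D_\alpha$ at every state | No | $\widetilde\Theta(SAH^3\min\{\alpha/\rho,\rho^{-2}\}/\varepsilon^2)$ | Corollary 5.2 |
| TV between episode laws | No | $\widetilde\Theta(SAH^4/(\varepsilon^2\rho^2))$ | Corollary 5.3 |

For larger $\varepsilon$, our bounds still match in $S,A,\varepsilon,\rho$, but they differ by a factor of up to $\widetilde O(H^5)$.

### 1.1 Related Works

**Replicable RL.** The subject began with Karbasi et al. (2023) and Eaton et al. (2023). The closest work on exploration is Hopkins et al. (2025b), which studies exact replicability. We borrow its idea of stabilizing exploration by aggregating independent runs of an optimistic $Q$-learner. Hussing et al. (2026) bound the divergence between Boltzmann policies by setting the temperature in proportion to the disagreement between $Q$-functions. We use a state-dependent temperature in the same spirit, but only to absorb a lower-order error.

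**Relaxations and composition.** Hopkins et al. (2025a) study approximate notions in PAC learning with a shared seed, and they average $\rho^{-2}$ runs of a learner. Laplace noise on concentrated statistics appears in typical stability (Bassily and Freund, 2016), whose guarantees weaken under composition. Our composition theorem rests on the tensorization of hypercontractivity (Ahlswede and Gács, 1976) and of its reverse form (Mossel et al., 2013). Beigi and Gohari (2015) showed that hypercontractivity survives adaptive wirings. Fixed-point arguments were used for replicability lower bounds by Chase et al. (2023) and Dixon et al. (2023).

**Online RL.** We use the stage-based updates of Zhang et al. (2020), randomized value functions (Osband et al., 2016), and the total-variance argument of Azar et al. (2013). Converting a mixture of policies to a Markov policy through its visitation frequencies is due to Derman and Strauch (1966).

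## 2 Setting

### 2.1 Reinforcement Learning Setting

**Episodic MDP.** There are $H\ge2$ disjoint layers of $S$ states, followed by a terminal state. Each non-terminal state has $A$ actions, so there are $N=SAH$ pairs $i=(s,a)$. Pair $i$ has a known reward $r_i\in[0,1]$ and an unknown distribution $P_i$ on the next layer. We write $P_iV$ and $\sigma_i^2(V)$ for the mean and variance of $V$ under $P_i$. Value functions vanish at the terminal state.

**Policies.** A policy $\pi$ assigns an action distribution $\pi(\cdot\mid s)$ to each state. Episodes start at a fixed state $s_1$, and $d^\pi(i)$ is the probability that an episode visits $i$. We use the usual notation $V^\pi,V^\star,Q^\star$. A policy is *$\varepsilon$-optimal* if $V^\pi(s_1)\ge V^\star(s_1)-\varepsilon$. The learner observes the MDP only by playing episodes.

### 2.2 Approximate Replicability

We write TV for total variation distance and $D_\alpha$ for the Rényi divergence of order $\alpha\in[1,\infty]$. In particular, $D_\infty(p\|q)=\max_a\log(p_a/q_a)$.

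**Definition 2.1** (Karbasi et al., 2023). An algorithm is *$(\rho,\delta)$-approximately replicable* for a dissimilarity $\mathsf d$ if, on every MDP, the outputs of two independent executions satisfy
$$\Pr\Big[\max_s\mathsf d\big(\hat\pi(\cdot\mid s),\hat\pi'(\cdot\mid s)\big)\ge\rho\Big]\le\delta .$$

The notation $\widetilde O$ hides powers of $\log(N/(\varepsilon\rho\delta))$. Running time counts real arithmetic operations and random draws.

## 3 Lossless Composition of Noisy Estimates

Let $\mathcal D=(\mathcal D_1,\dots,\mathcal D_T)$ consist of independent blocks. Consider a procedure that releases $Y=(Y_1,\dots,Y_T)$, where $Y_t$ is drawn from a distribution determined by $\mathcal D_t$ and $Y_{<t}$.

**Definition 3.1** (Flat Procedure). The procedure is *$\kappa$-flat* if, for every $t$ and every value of $Y_{<t}$, changing $\mathcal D_t$ changes the probability of any event about $Y_t$ by a factor of at most $1+\kappa$.

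**Theorem 3.2** (Composition). *Consider a $\kappa$-flat procedure with $\kappa\le1/4$. Let $f>0$ satisfy $\sup f\le e^\ell\inf f$. With probability at least $1-2e^{-\ell}$ over $\mathcal D$,*
$$\left|\log\frac{\mathbb E[f(Y)\mid\mathcal D]}{\mathbb E f(Y)}\right|\le5\kappa\ell .$$

The bound does not involve $T$. Two datasets may induce almost disjoint laws for $Y$ and still give nearly the same average to each fixed $f$. The proof is in Appendix A.

## 4 Approximately Replicable Policy Estimation with Exploration

**Theorem 4.1** (Upper Bound). *Let $\varepsilon,\rho,\delta\in(0,1)$. There is a polynomial-time algorithm that plays*
$$\widetilde O\left(\frac{SAH^3}{\varepsilon^2\rho^2}+\frac{SAH^8}{\varepsilon\rho^2}\right)$$
*episodes and has the following property. For every MDP there is a policy $\pi^\circ$, depending only on the MDP and the parameters, such that with probability at least $1-\delta/2$ the output $\hat\pi$ is $\varepsilon$-optimal and*
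$$\left|\log\frac{\hat\pi(a\mid s)}{\pi^\circ(a\mid s)}\right|\le\frac\rho3\qquad\text{for all }(s,a).$$
*In particular, the algorithm is $(\rho,\delta)$-approximately replicable for $D_\infty$ and for TV.*

Fix a large absolute constant $C$ and a small absolute constant $c$. Let $\ell=C_0\log(N/(\varepsilon\rho\delta))$, where $C_0$ is large in terms of $C$ and $c$. Set
$$\varepsilon_0=\frac{c\varepsilon}{\ell},\quad \eta=\frac{\rho}{24},\quad \kappa=\frac{\eta}{5\ell},\quad \lambda=\frac{c\eta}{(H\ell)^{3/2}},\quad \theta=\frac{\varepsilon_0}{H^2},\quad \omega=\frac{\varepsilon_0}{NH}.$$
An event holds *with high probability* (w.h.p.) if it fails with probability at most $\mathrm{poly}(N,1/\varepsilon,1/\rho,\ell)\,e^{-\ell}$. We use polynomially many such events, so their total failure probability is at most $\delta/2$. Proofs for this section are in Appendix B.

### 4.1 Stable Exploration

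**Definition 4.2** (Certificate). A *certificate* consists of a nonnegative function $u$ on pairs and a nonnegative function $U$ on states, with $U$ zero at the terminal state, such that
$$U(s)\ge u_i+P_iU\qquad\text{for every }i=(s,a).$$

Summing along an episode shows that every policy satisfies $\sum_i d^\pi(i)u_i\le U(s_1)$ and $\mathbb E^\pi U(s_h)\le U(s_1)$. Thus $u_i$ is an error that we can afford at pair $i$. We need a certificate in which pairs with a small allowance are easy to visit.

**Lemma 4.3** (Exploration). *There is a procedure* Explore *that plays $K_0=\lceil CNH^4\ell^2/\varepsilon_0\rceil$ episodes and returns $(u,U)$, with $u_i\in[\varepsilon_0/H,2H]$ and $U(s)\in[\varepsilon_0,2H^2]$ at non-terminal states. Let $\mu$ be the average of $d^\pi$ over the policies it played, and put $\beta=H^4\ell/(8K_0)$. W.h.p., $(u,U)$ is a certificate, $U(s_1)\le3\varepsilon_0$, and*
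$$\mu(i)\ge\beta\,(1/u_i-1/H)\qquad\text{for all }i.$$

Different runs can return very different certificates. Their arithmetic mean can be dominated by rare runs. Their geometric mean concentrates, and it is still a certificate.

**Lemma 4.4** (Stable Certificate). *Run* Explore *independently $k=\lceil\ell^3/\lambda^2\rceil$ times. Let $(u,U)$ be the coordinatewise geometric mean of the outputs, and let $\mu$ be the arithmetic mean of the vectors $\mu$. The conclusions of Lemma 4.3 hold for $(u,U,\mu)$. Moreover, there are nonrandom $(u^\circ,U^\circ)$ in the same ranges such that w.h.p. all coordinates of $(u,U)$ and $(u^\circ,U^\circ)$ agree up to a factor $e^\lambda$.*

### 4.2 A Randomized Planner

The data $\mathcal D$ consist of two sequences of independent samples from each $P_i$. For $n$ a power of two, let $\widehat P_i^{\,n}V$ be the empirical mean of $V$ on the first $n$ entries of the first sequence. Let $\widehat{\mathrm{Var}}_i^{\,n}(V)$ be its empirical variance, with divisor $n$, on the first $n$ entries of the second sequence. For other real $n\ge1$, interpolate both linearly in $\log_2n$. Put
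$$n_*=C\ell^3(\kappa^{-2}\theta^{-1}+H^3).$$

**Plan$(u,U)$.** Draw independent standard Laplace variables $Z_i,Z_i'$. For $h=H,\dots,1$ and every pair $i$ in layer $h$, set $n_i=n_*/u_i$ and compute
$$
\begin{aligned}
v_i&=\theta\,\widehat{\mathrm{Var}}_i^{\,n_i}(V)+u_iZ_i'/\ell, & b_i&=\max\{v_i+3u_i,\ u_i\},\\
y_i&=\widehat P_i^{\,n_i}V+b_iZ_i/\ell, & \chi_i&=(1-2u_i/H)_+,\\
Q(i)&=\mathrm{clip}_{[0,H-h+1]}(r_i+\chi_iy_i), & V(s)&=\max_aQ(s,a).
\end{aligned}
$$
Return the policy
$$\pi(a\mid s)\propto\exp\left(-\min\left\{\ell,\ \frac{H\,(V(s)-Q(s,a))}{U(s)}\right\}\right).$$
Pairs with $u_i\ge H/2$ have $\chi_i=0$ and require no data.

For the analysis, we define a **reference planner**. It runs Plan$(u^\circ,U^\circ)$ with one change. Before noise is added to $\theta\widehat{\mathrm{Var}}_i(V)$ or $\widehat P_iV$, that statistic is projected onto an interval centered at its true value, $\theta\sigma_i^2(V)$ or $P_iV$. The radius of the interval is $\kappa/4$ times the scale of the noise.

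Each release $v_i$ or $y_i$ reads its own sequence. Changing that sequence changes the density of the release by a factor of at most $e^{\kappa/2}\le1+\kappa$. Hence the reference planner is $\kappa$-flat.

**Lemma 4.5** (Planning). *Let $(u,U)$ come from Lemma 4.4, independently of $\mathcal D$. Let $\pi$ and $\tilde\pi$ be the outputs of* Plan$(u,U)$ *and of the reference planner, on the same data and noise. W.h.p.:*

1. *$\pi$ is $O(\ell\varepsilon_0)$-optimal.*
2. *For every $i$, the numbers $d^\pi(i)+\omega$ and $d^{\tilde\pi}(i)+\omega$ agree up to a factor $e^\eta$.*

The planner treats two errors differently. Sampling errors are independent across pairs, so Theorem 3.2 handles them with no loss in $H$. Errors in the certificate are correlated across pairs, and the soft-max handles them at a polynomial loss in $H$. This loss multiplies only the exploration cost, which scales as $1/\varepsilon$.

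### 4.3 From Random Plans to a Replicable Policy

**Algorithm 1.**

1. Compute $(u,U)$ as in Lemma 4.4.
2. Play $K_1=\lceil40n_*/\beta\rceil$ episodes, each with a uniformly chosen policy from Step 1. Assign the transitions observed at each pair alternately to its two sequences. If Plan lacks a sample it needs, return the uniform policy.
3. For $j=1,\dots,m$, where $m=\lceil4H\ell/(\eta^2\omega)\rceil$, run Plan$(u,U)$ on the data of Step 2 with fresh noise. Play one episode with its output $\pi_j$.
4. Let $x(i)$ be the fraction of these $m$ episodes that visit $i$. Return $\hat\pi(a\mid s)\propto x(s,a)+\omega$.

All plans reuse one dataset, so each additional plan costs a single episode.

## 5 Lower Bounds and Other Dissimilarity Measures

In this section $S,A\ge2$ and $H\ge4$. Both $\varepsilon$ and $\rho$ are below a sufficiently small absolute constant. A *learner* is an algorithm that returns an $\varepsilon$-optimal policy with probability at least $0.9$ on every MDP.

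**Theorem 5.1** (Lower Bound). *Every learner that is $(\rho,0.1)$-approximately replicable for TV needs $\Omega(SAH^4/(\varepsilon^2\rho^2))$ transitions, even with adaptive access to a generative model. Online, it therefore needs $\Omega(SAH^3/(\varepsilon^2\rho^2))$ episodes.*

**Corollary 5.2** (Rényi Divergences). *Let $\alpha\in[1,\infty]$. Theorems 4.1 and 5.1 give the corresponding bounds for $D_\alpha$, with $\rho^{-2}$ replaced by $\min\{\alpha/\rho,\rho^{-2}\}$.*

One may also ask that an observer who watches a whole episode cannot tell the two policies apart. This costs one more factor of $H$.

**Corollary 5.3** (Episode Laws). *Require that the episode laws of the two returned Markov policies be within TV distance $\rho$ with probability at least $0.9$. Then the episode bounds of Theorems 4.1 and 5.1 hold after multiplication by $H$.*

The proofs are in Appendix C.

## 6 Conclusion

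Independent learners can agree at every state with a number of episodes linear in $SA$. At high accuracy, this costs a factor $\widetilde\Theta(\rho^{-2})$ over ordinary learning. We have not determined the horizon dependence for $\varepsilon>H^{-5}$. It also remains open whether the policies played during learning can be made approximately replicable with optimal regret.

## A Omitted Details from Section 3

**Proof of Theorem 3.2.** Write $\|f\|_p=(\mathbb Ef^p)^{1/p}$ for any real $p\ne0$. Let $q=1/\kappa$, $1/p=1-\kappa$ and $1/p'=1+4\kappa$. We show that $g=\mathbb E[f\mid\mathcal D]$ satisfies
$$\|g\|_q\le\|f\|_p,\qquad \|g\|_{-q}\ge\|f\|_{p'}.\tag{1}$$

*One release.* Normalize $\mathbb Ef=1$ and put $t=\mathbb E|f-1|\le2$. The conditional law of $Y$ has density within $\kappa$ of $1$ with respect to its marginal law. Hence $|g-1|\le\kappa t\le1/2$, and $\mathbb Eg=1$.

On this range, $(g-1)-(g-1)^2\le\log g\le g-1$. Hoeffding's lemma gives
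$$\mathbb Eg^q\le e^{t^2/2},\qquad \mathbb Eg^{-q}\le e^{t^2/2+\kappa t^2}\le e^{t^2}.$$
By Jensen's and Pinsker's inequalities,
$$\log\mathbb Ef^p\ge(p-1)\,\mathbb E[f\log f]\ge(p-1)t^2/2.$$
Thus $\|f\|_p\ge e^{\kappa t^2/2}\ge\|g\|_q$.

Cauchy–Schwarz gives $t^2\le\mathbb E(\sqrt f-1)^2\,\mathbb E(\sqrt f+1)^2=4(1-\|f\|_{1/2})$. By Hölder's inequality,
$$\|f\|_{p'}\le\|f\|_1^{1-4\kappa}\|f\|_{1/2}^{4\kappa}\le e^{-\kappa t^2}\le\|g\|_{-q}.$$

*Induction on $T$.* Let $g_y(d)=\mathbb E[f\mid Y_{<T}=y,\mathcal D_T=d]$ and $f_1(y)=\mathbb E[f^p\mid Y_{<T}=y]^{1/p}$. Since $\mathcal D_T$ is independent of $Y_{<T}$, the one-release case gives $\|g_y\|_q\le f_1(y)$.

For fixed $\mathcal D_{<T}$, the function $g$ is an average of the functions $g_y$, with weights that do not depend on $\mathcal D_T$. Minkowski's inequality yields
$$\|g\|_{L^q(\mathcal D_T)}\le\mathbb E[f_1(Y_{<T})\mid\mathcal D_{<T}].$$
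The induction hypothesis now gives $\|g\|_q\le\|f_1\|_p=\|f\|_p$. The second inequality in (1) follows in the same way, because $\|\cdot\|_{-q}$ is concave on positive functions.

*Tails.* Since $f\le e^\ell\,\mathbb Ef$, we have $\|f\|_p\le e^{\kappa\ell}\mathbb Ef$ and $\|f\|_{p'}\ge e^{-4\kappa\ell}\mathbb Ef$. By Markov's inequality, each of the events $g>e^{\kappa\ell}\|g\|_q$ and $g<e^{-\kappa\ell}\|g\|_{-q}$ has probability at most $e^{-\ell}$. Together with (1), this proves the theorem. ∎

## B Omitted Details from Section 4

We use the following multiplicative martingale bound. Let $X_t\in[0,R]$ be a finite adapted sequence with conditional means $\bar X_t$, and let $\tau\in(0,1]$. With probability at least $1-2e^{-\ell}$,
$$\sum X_t\le(1+\tau)\sum\bar X_t+\frac{2R\ell}{\tau},\qquad \sum\bar X_t\le(1+\tau)\sum X_t+\frac{2R\ell}\tau.\tag{2}$$
It follows from Markov's inequality and the conditional bounds $\mathbb E e^{\pm\tau X_t/R}\le\exp((e^{\pm\tau}-1)\bar X_t/R)$.

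### B.1 Proof of Lemma 4.3

*The procedure.* Divide the visits to each pair into consecutive stages of lengths $m_1=H$ and $m_{j+1}=m_j+\lceil m_j/H\rceil$. Then
$$1+1/H\le m_{j+1}/m_j\le1+2/H,$$
and each pair has $O(H\ell)$ stages.

For a pair $i$ in layer $h$, initialize $u_i=H$ and $T(i)=H(H-h+1)$. Put $T(s)=\max_aT(s,a)$, with $T=0$ at the terminal state. Episode $t$ is greedy for the table $T_t$ held at its start. After an episode that completes stage $j$ of pair $i$, set $B_j=2H^3\ell/m_j$ and update
$$u_i\leftarrow\min\{H,B_j\},\qquad T(i)\leftarrow\min\Big\{T(i),\ \frac{1+1/H}{m_j}\sum_{t\in\text{stage }j}T_t(s^t_{h+1})+2B_j\Big\}.$$
Here $s_h^t$ is the state of episode $t$ in layer $h$. At the end, add $\varepsilon_0/H$ to every $u_i$, and put $U(s)=T(s)+\varepsilon_0+\varepsilon_0(H-h+1)/H$ on layer $h$. The stated ranges hold.

*Certificate.* The inequality $T(i)\ge u_i+P_iT$ holds initially. Its right side only decreases over time, so an old value of $T(i)$ remains valid.

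Apply (2), with $R=H^2$ and $\tau=1/H$, to the transitions in each stage. W.h.p., every new candidate value is at least
$$\frac1{m_j}\sum_{t\in\text{stage }j}P_iT_t+B_j\ \ge\ P_iT+u_i.$$
The inequality is therefore maintained, and the final additions preserve the certificate property.

*Initial value.* Let $\Sigma_h=\sum_tT_t(s_h^t)$. By greediness, each term equals the table entry of the visited pair. The first stage of a pair contributes at most $H^3$. Its stage $j+1$ contributes at most
$$(1+2/H)^2\sum_{t\in\text{stage }j}T_t(s^t_{h+1})+8H^3\ell.$$
Hence $\Sigma_h\le e^{4/H}\Sigma_{h+1}+O(SAH^4\ell^2)$, and so $\Sigma_1=O(NH^4\ell^2)$. By monotonicity, the final table satisfies $T(s_1)\le\Sigma_1/K_0\le\varepsilon_0$. Thus $U(s_1)\le3\varepsilon_0$.

*Visitation.* Only the case $u_i<H$ needs proof. In that case the last completed stage has $m_j\ge2H^3\ell/u_i\ge2H$. The number of visits to $i$ is at least
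$$\sum_{j'\le j}m_{j'}\ge\frac H2(m_{j+1}-m_1)\ge\frac{Hm_j}4\ge\frac{H^4\ell}{2u_i}\ge4\ell.$$
By (2), it is w.h.p. at most $2K_0\mu(i)+2\ell$. Therefore $\mu(i)\ge\beta/u_i$. ∎

### B.2 Proof of Lemma 4.4

Let $(u^j,U^j)$ be the output of run $j$. Hölder's inequality gives
$$U(s)\ge\prod_j\big(u_i^j+P_iU^j\big)^{1/k}\ge u_i+P_iU.$$
The ranges and the bound on $U(s_1)$ pass to geometric means. The visitation bound follows from $\frac1k\sum_j1/u_i^j\ge1/u_i$.

Define $u_i^\circ=\exp\mathbb E\log u_i^1$ and, at non-terminal states, $U^\circ(s)=\exp\mathbb E\log U^1(s)$. Each logarithm lies in an interval of length at most $\ell$. By Hoeffding's inequality, its average over the $k$ runs is within $\lambda$ of its mean except with probability $2e^{-2\ell}$. ∎

### B.3 Proof of Lemma 4.5

*Concentration.* Put $w_i=u_i+\theta\sigma_i^2(V)$. The values $V$ on the next layer are independent of the two sequences at $i$. Let $n$ be a power of two in $[n_i/4,4n_i]$. Bernstein's and Hoeffding's inequalities give, w.h.p.,
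$$
\begin{aligned}
|\widehat P_i^{\,n}V-P_iV|&\le\sigma_i(V)\sqrt{2\ell/n}+H\ell/n\le\frac{\kappa w_i}{4\ell},\\
\theta\,\big|\widehat{\mathrm{Var}}_i^{\,n}(V)-\sigma_i^2(V)\big|&\le3\theta H^2\sqrt{\ell/n}\le\frac{\kappa u_i}{4\ell}.
\end{aligned}\tag{3}
$$
We used $n\ge C\ell^3/(4\kappa^2\theta u_i)$, $2\sigma_i(V)\sqrt{\theta u_i}\le w_i$, $\theta H^2\le1$ and $\theta\le u_i$.

Also, w.h.p. all $|Z_i|,|Z'_i|\le\ell$. Consequently
$$w_i\le b_i\le5w_i,\qquad |y_i-P_iV|\le6w_i.$$
The same argument applies to Plan$(u^\circ,U^\circ)$. Hence w.h.p. none of the projections in the reference planner is active, and it coincides with Plan$(u^\circ,U^\circ)$.

The number $r_i+P_iV$ lies in the clipping interval, and $(1-\chi_i)H\le2u_i$. It follows that
$$|Q(i)-r_i-P_iV|\le8w_i.\tag{4}$$

*A certificate for the errors.* Let $X=H-V$. By (4), $P_iX\ge X(s)-8w_i$ for $i=(s,a)$. Since $0\le X\le H$,
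$$\sigma_i^2(V)=P_iX^2-(P_iX)^2\le P_iX^2-X(s)^2+16Hw_i.$$
Multiply by $\theta$ and use $16\theta H\le1/2$ to obtain $w_i\le2u_i+2\theta(P_iX^2-X(s)^2)$. Thus $W=2U+2\theta(H^2-X^2)$ satisfies
$$W(s)\ge w_i+P_iW,\qquad 0\le W\le4U.\tag{5}$$

*Part 1.* Summing (4) along an optimal policy gives $V^\star(s_1)\le V(s_1)+8W(s_1)$.

Under $\pi$, an action with $V(s)-Q(s,a)>\ell U(s)/H$ has probability at most $e^{-\ell}$. Summing (4) along $\pi$ therefore gives
$$V(s_1)-V^\pi(s_1)\le8W(s_1)+\sum_{h=1}^H\Big(\frac\ell H\,\mathbb E^\pi U(s_h)+AHe^{-\ell}\Big).$$
Since $\mathbb E^\pi U(s_h)\le U(s_1)\le3\varepsilon_0$, the total loss is $O(\ell\varepsilon_0)$.

*Part 2.* Mark the quantities of Plan$(u^\circ,U^\circ)$ by $\circ$. Write $\widehat P$ and $\widehat P'$ for the interpolated empirical means on the two sequences at $i$, at size $n_i^\circ$.

We have $|\log(n_i/n_i^\circ)|\le\lambda$. By (3), the interpolated statistics $\widehat P_i^{\,n}V$ and $\theta\widehat{\mathrm{Var}}_i^{\,n}(V)$ have slope $O(w_i)$ in $\log n$ between these two sizes. So replacing $n_i$ by $n_i^\circ$ changes them by $O(\lambda w_i)$.

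Next, replacing $V$ by $V^\circ$ changes the first statistic by at most $\widehat P|V-V^\circ|$. It changes the second by at most $4\theta H\,\widehat P'|V-V^\circ|$, and $4\theta H\le1/H$.

Finally, $|u_i-u_i^\circ|=O(\lambda u_i)$ and $|\chi_i-\chi_i^\circ|=O(\lambda u_i/H)$, while $|y_i|=O(H)$. Combining these bounds, for an absolute constant $C_1$,
$$|Q(i)-Q^\circ(i)|\le C_1\lambda w_i+\widehat P|V-V^\circ|+\tfrac1H\widehat P'|V-V^\circ|.\tag{6}$$

On the next layer, $W$ is at most $8H^2$ and is independent of the sequences at $i$. By (2) and $n_*\ge CH^3\ell$, w.h.p.
$$\max\{\widehat PW,\widehat P'W\}\le(1+1/H)P_iW+u_i/4.$$
Suppose $|V-V^\circ|\le a\lambda W$ on the next layer, with $a\ge2C_1$. Then (5) and (6) give
$$|Q(i)-Q^\circ(i)|\le(1+1/H)^2a\lambda\,(w_i+P_iW)\le(1+1/H)^2a\lambda W(s).$$
Backward induction from the terminal state yields $|Q(s,a)-Q^\circ(s,a)|=O(\lambda U(s))$ for all pairs.

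The exponents defining $\pi$ and $\tilde\pi$ thus differ by $O(\lambda H+\lambda\ell)$. The second term accounts for replacing $U$ by $U^\circ$ below the cap $\ell$. Hence all action log-ratios are at most some $\zeta=O(\lambda H\ell)$ in absolute value.

We finish with the advanced composition argument of Dwork et al. (2010). Under $\pi$, the log-likelihood ratio of an episode is a sum of $H$ terms in $[-\zeta,\zeta]$, each with conditional mean at most $2\zeta^2$. By Azuma–Hoeffding, it exceeds $2H\zeta^2+\zeta\sqrt{2H\ell}$ with probability at most $e^{-\ell}$. Our choice of $\lambda$ makes this threshold at most $\eta$. Therefore
$$d^\pi(i)\le e^\eta d^{\tilde\pi}(i)+e^{-\ell},$$
and the same holds with the policies exchanged. Since $e^{-\ell}\le\eta\omega$, Part 2 follows. ∎

### B.4 Proof of Theorem 4.1

*Cost.* Step 1 plays $kK_0=\widetilde O(NH^7/(\varepsilon\rho^2))$ episodes. Step 2 plays $\widetilde O(NH^2/(\varepsilon^2\rho^2)+NH^3/\varepsilon)$, and Step 3 plays $\widetilde O(NH^2/(\varepsilon\rho^2))$. All computations take polynomial time.

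*The data.* We may realize Step 2 by drawing the infinite sequences $\mathcal D$ in advance, independently of Step 1, and revealing one entry at each visit. Plan needs at most $2n_i$ entries from each sequence of a pair with $u_i<H/2$.

For such a pair, $\mu(i)\ge\beta/(2u_i)$, so the expected number of visits is at least $20n_i$. Since $n_i\ge\ell$, (2) shows that w.h.p. all required entries are revealed. We may therefore analyze Plan on the infinite sequences.

*Replicability.* Let $\tilde\pi_j$ be the output of the reference planner with the noise used for $\pi_j$. Fix a pair $i$ and consider
$$x(i)+\omega,\quad \frac1m\sum_jd^{\pi_j}(i)+\omega,\quad \frac1m\sum_jd^{\tilde\pi_j}(i)+\omega,\quad \mathbb E[d^{\tilde\pi_1}(i)\mid\mathcal D]+\omega,\quad \mathbb E\,d^{\tilde\pi_1}(i)+\omega.$$
W.h.p., consecutive quantities in this list agree up to a factor $e^\eta$. The four comparisons hold for the following reasons.

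1. Conditionally on the policies, apply (2) to the episodes with $\tau=\eta/2$. The additive error is $4\ell/(\eta m)\le\eta\omega$.
2. Apply Lemma 4.5 to each $j$.
3. Conditionally on $\mathcal D$, the $\tilde\pi_j$ are i.i.d., so (2) applies as in the first comparison.
4. Apply Theorem 3.2 to the reference planner, with $f=d^{\tilde\pi_1}(i)+\omega\in[\omega,2]$.

The last quantity in the list is nonrandom. Define $\pi^\circ(a\mid s)$ to be proportional to it. After normalization, $\hat\pi$ and $\pi^\circ$ agree up to a factor $e^{8\eta}=e^{\rho/3}$.

*Accuracy.* Put $z(s)=\sum_a(x(s,a)+\omega)$. Apply (2) with $\tau=1/H$ to the transitions of Step 3. W.h.p., every state $s'$ in layers $2,\dots,H$ satisfies
$$\sum_ix(i)P_i(s')\le(1+1/H)\,z(s').\tag{7}$$

View $\hat\pi$ as choosing action $a$ *regularly* with probability $x(s,a)/z(s)$ and *exceptionally* with probability $\omega/z(s)$. Let $q(s)$ be the probability of reaching $s$ using only regular choices. We have $q(s_1)\le z(s_1)$, and induction with (7) gives $q(s)\le(1+1/H)^{h-1}z(s)\le e\,z(s)$ on layer $h$.

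It follows that an exceptional choice occurs with probability at most $eN\omega$. Also, pair $i$ is chosen regularly before any exception with probability at most $e\,x(i)$.

Let $\mathrm{gap}(s,a)=V^\star(s)-Q^\star(s,a)\in[0,H]$. The loss of a policy is its expected sum of gaps. From the first exception onward, this sum has conditional expectation at most $H$. Hence
$$V^\star(s_1)-V^{\hat\pi}(s_1)\le e\sum_ix(i)\,\mathrm{gap}(i)+eN\omega H.$$
The first comparison above gives $x(i)\le\frac2m\sum_jd^{\pi_j}(i)+2\omega$. By Lemma 4.5, the right side is $O(\ell\varepsilon_0+N\omega H)$, which is at most $\varepsilon$ for small $c$. ∎

## C Omitted Details from Section 5

### C.1 A Coin Selection Problem

There are $k$ groups, each with actions $0,\dots,A-1$. Action $0$ has parameter $\vartheta_{s,0}=0$. The other $n=k(A-1)$ parameters form an unknown vector $\vartheta\in[-1,1]^n$. Each action has a coin whose bias lies in $(0,1)$ and is a known affine function of its parameter. One flip carries Fisher information at most $\iota$ about that parameter.

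An algorithm makes at most $M$ adaptive flips and returns a distribution $\hat\pi_s$ for each group. Its regret is
$$\mathrm{reg}=\frac1k\sum_s\Big(\max_a\vartheta_{s,a}-\sum_a\hat\pi_s(a)\vartheta_{s,a}\Big).$$

**Lemma C.1.** *Let $\rho\le1/3400$. Suppose that, for every $\vartheta$, the regret is at most $1/200$ with probability at least $0.9$. Suppose also that two independent runs satisfy $\frac1k\sum_s\mathrm{TV}(\hat\pi_s,\hat\pi_s')\le\rho$ with probability at least $0.9$. Then $M=\Omega(n/(\iota\rho^2))$.*

**Proof.** We associate to the algorithm a smooth map $F$. Replicability bounds a Jacobian determinant from above, and accuracy bounds it from below.

*A smoothed median.* Let $X_{s,a}=(A-1)\hat\pi_s(a)$ for $a\ge1$, and let $\psi(z)=z/(1+|z|)$. Define $F_i(\vartheta)$ as the unique solution of
$$\mathbb E_\vartheta\,\psi\big((X_i-F_i)/\rho\big)=0.$$
There are finitely many flip transcripts, and their probabilities are polynomials in $\vartheta$. Given the transcript, the law of $X$ does not depend on $\vartheta$. By the implicit function theorem, $F$ is continuously differentiable on the cube.

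Fix $\vartheta$. Averaging over the second run gives an output $x$ with regret at most $1/200$ such that the event $E=\{\|X-x\|_1\le2\rho n\}$ has probability at least $8/9$.

Put $t_i=\mathbb E[|X_i-x_i|\mathbf 1_E]/\rho$, so that $\sum_it_i\le2n$. By Markov's inequality, $|X_i-x_i|\le8\rho t_i$ with probability at least $1-1/9-1/8>3/4$. Since $\psi(1)=1/2$ and $|\psi|\le1$, it follows that
$$|F_i-x_i|\le\rho(8t_i+1),\qquad \mathbb E\,\psi'\big((X_i-F_i)/\rho\big)\ge\frac3{4(16t_i+2)^2}.\tag{8}$$

In particular, $\|F-x\|_1\le17\rho n$. Every $\xi\in[0,1]^n$ is a feasible value of $X$, so the regret bound for $x$ implies
$$\langle\xi-F(\vartheta),\vartheta\rangle\le n/200+17\rho n\le n/100\qquad\text{for all }\xi\in[0,1]^n.\tag{9}$$

*Upper bound on the determinant.* Let $G_j$ be the derivative of the transcript's log-likelihood with respect to $\vartheta_j$. Let $M_j$ be the expected number of flips of coin $j$. The $G_j$ are martingale sums, and each flip contributes to at most one of them. Hence they are orthogonal, and $\mathbb EG_j^2\le\iota M_j$.

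Put $g_j=(1+nM_j/M)^{1/2}$. Then $\mathbb EG_j^2/g_j^2\le\iota M/n$, and $\prod_jg_j\le2^{n/2}$ by AM–GM. Implicit differentiation gives
$$\partial_jF_i=\rho\,\frac{\mathbb E[\psi((X_i-F_i)/\rho)\,G_j]}{\mathbb E\,\psi'((X_i-F_i)/\rho)}.$$
Let $\tau=\rho\sqrt{\iota M/n}$. By Bessel's inequality and (8),
$$\Big(\sum_j(\partial_jF_i)^2/g_j^2\Big)^{1/2}\le\tfrac43\,\tau\,(16t_i+2)^2.$$

Let $J$ be the Jacobian of $F$, and let $\Pi$ be any diagonal $0/1$ matrix. Divide column $j$ of $I+100J\Pi$ by $g_j$ and apply Hadamard's inequality to the rows. Using $1+a^2\le e^a$ for $a\ge0$, we get
$$|\det(I+100J\Pi)|\le2^{n/2}\prod_i\big(1+134\tau(16t_i+2)^2\big)\le2^{n/2}e^{34n\sqrt{134\tau}}.\tag{10}$$

*Lower bound on the determinant.* For $z\in\mathbb R^n$, let $\bar z$ be its coordinatewise clipping to $[-1,1]$. Define the Lipschitz map
$$\Phi(z)=z+100F(\bar z).$$
For any $y$, the map $z\mapsto y-100F(\bar z)$ is continuous and bounded. It has a fixed point by Brouwer's theorem, so $\Phi$ is onto.

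If $\Phi(z)=y\in[0,100]^n$, then (9) with $\xi=y/100$ gives $\langle z,\bar z\rangle\le n$. Since $|z_i|\le z_i\bar z_i+1/4$, we get $\|z\|_1\le2n$. This ball has volume $(4n)^n/n!\le(4e)^n$, and its image under $\Phi$ contains $[0,100]^n$.

Almost everywhere, the Jacobian of $\Phi$ has the form in (10). The area formula gives
$$100^n\le(4e)^n\,2^{n/2}\,e^{34n\sqrt{134\tau}}.$$
Since $100/(4e\sqrt2)>e$, we conclude that $34\sqrt{134\tau}\ge1$. Thus $\tau=\Omega(1)$. ∎

### C.2 Proof of Theorem 5.1

Each layer has $S-1$ *live* states with reward $1$ and one *dead* state with reward $0$. Dead states lead to dead states, and $s_1$ is live.

Let $L=\lfloor H/2\rfloor-1\ge H/5$. The groups are the live states in layers $2,\dots,L+1$, so $n=(S-1)(A-1)L=\Omega(SAH)$. At such a state, action $a$ leads to a uniformly random live state with probability
$$p_{s,a}=1-\frac1H+\Delta\vartheta_{s,a},\qquad \Delta=\frac{8000\,\varepsilon}{H^2}\le\frac1{2H}.$$
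Otherwise it leads to the dead state. All other live states before layer $H$ lead to a uniformly random live state.

A product of at most $L$ of the numbers $p_{s,a}$ is at least $1-3L/(2H)\ge1/4$. Hence a policy with regret $\mathrm{reg}$ survives the decision layers with probability at least $L\Delta\,\mathrm{reg}/4$ below the optimum. At least $H/2$ rewarded layers follow, so its loss is at least $H^2\Delta\,\mathrm{reg}/40$. An $\varepsilon$-optimal policy therefore has $\mathrm{reg}\le1/200$.

Each observed transition reveals at most one coin flip, with Fisher information at most $\iota=4H\Delta^2=O(\varepsilon^2/H^3)$. Lemma C.1 gives $M=\Omega(SAH^4/(\varepsilon^2\rho^2))$. An episode contains at most $H$ transitions. ∎

### C.3 Proofs of Corollaries 5.2 and 5.3

We use the following fact (Bun and Steinke, 2016). If $|\log(p_a/q_a)|\le\zeta$ for all $a$, then
$$D_\alpha(p\|q)\le\min\{\zeta,\ \alpha\zeta^2/2\}.\tag{11}$$

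**Proof of Corollary 5.2.** Put $\rho_\alpha=\max\{\rho,\sqrt{\rho/\alpha}\}$. The upper bound follows from (11) by running Algorithm 1 with $\rho_\alpha$ in place of $\rho$.

For the lower bound, it suffices to show that $D_\alpha(p\|q)\le\rho$ implies $\mathrm{TV}(p,q)\le2\rho_\alpha$. For $\alpha\le2$ this follows from Pinsker's inequality. For $2\le\alpha\le1/\rho$, apply
$$z^\alpha\ge1+\alpha(z-1)+\tfrac{\alpha(\alpha-1)}2(z-1)_+^2$$
to $z=p_a/q_a$ and average over $a\sim q$. This gives
$$\tfrac{\alpha(\alpha-1)}2\,\mathrm{TV}(p,q)^2\le e^{(\alpha-1)\rho}-1\le2(\alpha-1)\rho,$$
as required. Larger $\alpha$ reduce to $\alpha=1/\rho$, since $D_\alpha$ is nondecreasing in $\alpha$. ∎

**Proof of Corollary 5.3.** Run Algorithm 1 with $\rho/\sqrt H$. By (11) and the chain rule, the two episode laws have KL divergence at most $\rho^2/2$. Pinsker's inequality gives the upper bound.

For the lower bound, use the MDPs of Appendix C.2. For each decision layer $h$, let $q_h(s,a)=\hat\pi(a\mid s)/(S-1)$ on its live states, and define $q_h'$ from $\hat\pi'$ likewise. A surviving sequence of decision pairs has probability $\prod_hq_h(s_h,a_h)$ times a factor that is at least $1/4$ and does not depend on the policy. So the episode laws are at TV distance at least $\frac14\mathrm{TV}(\bigotimes_hq_h,\bigotimes_hq_h')$.

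Theorem 1 of Kontorovich (2024) states that any two product distributions on finite sets satisfy
$$\mathrm{TV}\Big(\bigotimes_hq_h,\bigotimes_hq_h'\Big)\ge0.17\min\Big\{1,\ \Big(\sum_h\mathrm{TV}(q_h,q_h')^2\Big)^{1/2}\Big\}.$$
Thus an episode distance of at most $\rho$ forces the average TV distance over the groups to be at most $24\rho/\sqrt L$. Lemma C.1 with this parameter gives $\Omega(SAH^4/(\varepsilon^2\rho^2))$ episodes. ∎
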